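# Revisiting $\mathcal H$-Consistency with Bounded Scores: Exact Limits and Implications

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear head on frozen features is trained with the logistic loss but judged by its error rate. *$\mathcal H$-consistency bounds* connect the two. For multiclass heads with bounded weights, Zheng et al. (2023) stated a square-root bound under a condition on the distribution, and Mao et al. (2023b) stated one for all distributions. We show that both fail for every number of classes $K\ge3$, and we determine the best bound that holds. If the scores are confined to $[-\Lambda,\Lambda]$, a minimizer of the logistic risk can exceed the best error rate by
$$t_0=\frac{K-2}{2e^{2\Lambda}+K-2},$$
even when both minimizability gaps vanish. We compute the whole error transformation in closed form. The constant $t_0$ is also exact for the standard comp-sum losses, and every symmetric, shift-invariant convex loss fails once $\Lambda$ is small. We characterize the constraint sets that avoid the obstruction; among $\ell_r$ balls, they are those with $1<r<\infty$. Finally, we locate the accuracy threshold for logistic regression to approach its own asymptotic error in dimension $n$. Above it, $O(n)$ samples suffice. Below it, no sample size suffices uniformly over distributions.

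## 1. Introduction

Linear evaluation of pre-trained models has renewed interest in the comparison of discriminative and generative linear classifiers. Ng and Jordan (2001) analyzed a discriminative learner that minimizes the zero-one loss. Zheng et al. (2023) treated the learner used in practice, which minimizes the multiclass logistic loss, and obtained an $O(n)$ sample complexity. Their main tool is an $\mathcal H$-consistency bound for linear hypotheses with bounded weights.

Their analysis has two restrictions. The consistency bound assumes that the conditional class probabilities are not too spread out. The sample complexity holds only for accuracies $\epsilon\ge\sqrt{2\nu}$, where $\nu$ bounds the approximation error. Mao et al. (2023b) subsequently stated a bound without the first restriction, which is the strongest we know of for bounded hypotheses. This paper determines how far each restriction can be relaxed.

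A small example shows the difficulty. Take three classes with probabilities $p=(6,5,0)/11$ and scores in $[-B,B]$, where $e^{2B}=5$. At the scores $(B,B,-B)$ the softmax output is $(5,5,1)/11$, so the gradient of the logistic risk is $(-1,0,1)/11$. The first score cannot rise and the third cannot fall. By convexity, these scores are optimal. Lowering the first score slightly now produces a wrong prediction, with excess error $1/11$ and arbitrarily small excess logistic risk.

In Section 3 we develop the theory of this obstruction. We compute the exact error transformation of the logistic loss for every $K$ and every score bound. It vanishes on $[0,t_0]$, then equals a binary relative entropy, and ends linearly. We then characterize, within broad families, which losses and which constraints escape the problem. In particular, a Frobenius constraint in place of per-class constraints gives a square-root bound that is independent of $K$ and needs no distributional condition.

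In Section 4 we turn to sample complexity. The $O(n)$ conclusion of Zheng et al. remains true, and their floor $\sqrt{2\nu}$ is optimal to first order. Below the exact threshold, logistic regression can fail with probability close to one over an arbitrarily long range of sample sizes. If $\nu$ bounds only the minimizability gap, the threshold tends to $t_0$ as $\nu\to0$.

## 2. Preliminaries

Let $\mathcal X=[0,1]^n$ and $\mathcal Y=\{1,\dots,K\}$. We write $\Delta_K$ for the probability simplex, $e_i$ for the standard basis vectors, and $p(x)\in\Delta_K$ for the conditional law of the label. A hypothesis $h:\mathcal X\to\mathbb R^K$ predicts a label of largest score, with ties broken by a fixed rule. We also use $h$ for a single score vector.

For a loss $\ell$, let $R_\ell(h)=\mathbb E\,\ell(h(x),y)$ and $R^*_{\ell,\mathcal H}=\inf_{h\in\mathcal H}R_\ell(h)$. The conditional risk is $C_\ell(h,p)=\sum_yp_y\ell(h,y)$. The softmax map is $q_y(h)=e^{h_y}/\sum_je^{h_j}$, and the logistic loss is $-\log q_y(h)$. Its conditional risk $C_{\log}$ is convex in $h$, with gradient $q(h)-p$.

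### 2.1 Linear Classifiers with Bounded Weights

For $W,B>0$, Zheng et al. consider
$$\mathcal H_{lin}=\{h:\ h_y(x)=\langle w_y,x\rangle+b_y,\ \|w_y\|_2\le W,\ |b_y|\le B\text{ for all }y\}.$$
The *score set* of a class $\mathcal H$ at $x$ is $S(x)=\{h(x):h\in\mathcal H\}$. For $\mathcal H_{lin}$ it is the box $Q_\Lambda=[-\Lambda,\Lambda]^K$ with $\Lambda=W\|x\|_2+B$. For a given $\Lambda>0$ we use the abbreviations
$$\theta=e^{-2\Lambda},\qquad a=(K-2)\theta,\qquad s=\frac1{2+a},\qquad t_0=\frac a{2+a},$$
$$T=(\Lambda,\Lambda,-\Lambda,\dots,-\Lambda),\qquad p^t=\Big(\frac{1+t}2,\frac{1-t}2,0,\dots,0\Big).$$
Thus $q(T)=(s,s,\theta s,\dots,\theta s)$ and $2s=1-t_0$.

### 2.2 $\mathcal H$-consistency

The *minimizability gap* is $M_{\ell,\mathcal H}=R^*_{\ell,\mathcal H}-\mathbb E_x\inf_{h\in S(x)}C_\ell(h,p(x))$. An $\mathcal H$-consistency bound (Awasthi et al., 2022a) compares, for two losses, the quantities
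$$\mathcal E_\ell(h)=R_\ell(h)-R^*_{\ell,\mathcal H}+M_{\ell,\mathcal H}.$$
This is the expected conditional regret of $h$. For all classes considered here, $\mathcal E_{0\text{-}1}(h)$ is the excess over the Bayes error.

**Claim 2.1** (Zheng et al., 2023, Theorem 3.3). *Let $\kappa=\frac{e^{2B}-1}{e^{2B}+K-1}$, and suppose that $\max_yp_y(x)-\min_yp_y(x)\le\kappa$ for all $x$. Then every $h\in\mathcal H_{lin}$ with $\mathcal E_{\log}(h)\le\kappa^2/2$ satisfies $\mathcal E_{0\text{-}1}(h)\le\sqrt{2\mathcal E_{\log}(h)}$.*

Mao et al. (2023b) state, for box-shaped score sets and all distributions, a bound $\Psi(\mathcal E_{0\text{-}1})\le\mathcal E_{\log}$ with $\Psi(t)>0$ for $t>0$. It also appears in Zhong (2025, Theorem 4.6).

**Definition 2.1** (Transformation and dead zone). For a continuous loss $\ell$ and a compact set $S\subset\mathbb R^K$, let $\mathcal J_{\ell,S}(t)$ be the minimum of
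$$C_\ell(h,p)-\min_{h'\in S}C_\ell(h',p)$$
over $h\in S$, $p\in\Delta_K$ and $\hat y\in\arg\max_yh_y$ with $\max_yp_y-p_{\hat y}=t$. The *dead zone* is $t_\ell(S)=\max\{t:\mathcal J_{\ell,S}(t)=0\}$. The loss is *calibrated on $S$* if $t_\ell(S)=0$.

In a box or a ball, an arbitrarily small move makes any top label the unique top label. There, $\mathcal J_{\ell,S}$ is the transformation of Zheng et al. (2023, Definition 3.3) at a single input, whatever the tie-breaking rule. If such a score set has a positive dead zone, one-point distributions rule out every bound $\mathcal E_{0\text{-}1}\le f(\mathcal E_\ell)$ with $f(0)=f(0+)=0$.

## 3. Theory

Section 3.1 solves the case of the logistic loss on a box. Section 3.2 varies the loss, and Section 3.3 varies the constraint.

### 3.1 The Exact Bound for the Logistic Loss

**Theorem 3.1** (Exact transformation, proof in Appendix A.1). *Let $K\ge2$, $\Lambda>0$ and $t_1=\frac{1+a-\theta}{1+a+\theta}$. Then $\mathcal J_{\log,Q_\Lambda}=J_\Lambda$, where*
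$$J_\Lambda(t)=\begin{cases}0,&0\le t\le t_0,\\[1mm] \dfrac{1+t}2\log\dfrac{1+t}{1+t_0}+\dfrac{1-t}2\log\dfrac{1-t}{1-t_0},&t_0\le t\le t_1,\\[3mm] \log\dfrac{2+a}{1+a+\theta}-\Lambda(1-t),&t_1\le t\le1.\end{cases}$$
*The minimum in Definition 2.1 is attained at $(T,p^t)$. The function $J_\Lambda(t)$ is continuous and convex in $t$, and nondecreasing in both $t$ and $\Lambda$.*

For $K=2$ we have $t_0=0$ and recover the binary transformation of Awasthi et al. (2022a). As $\Lambda\to\infty$ we recover the transformation for unbounded scores (Mao et al., 2023a),
$$\psi(t)=\tfrac{1+t}2\log(1+t)+\tfrac{1-t}2\log(1-t).$$
In every other case $t_0>0$.

**Corollary 3.1** (Optimal $\mathcal H$-consistency bound, proof in Appendix A.2). *Suppose that every score set of $\mathcal H$ is a box $Q_{\Lambda(x)}$ with $\Lambda(x)\ge\Lambda$. Then, for every distribution and every $h\in\mathcal H$,*
$$J_\Lambda\big(\mathcal E_{0\text{-}1}(h)\big)\le\mathcal E_{\log}(h),\tag{1}$$
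*and consequently*
$$\mathcal E_{0\text{-}1}(h)\le t_0+\sqrt{2\mathcal E_{\log}(h)}+\mathcal E_{\log}(h)/\Lambda.$$
*If $\Lambda(x)=\Lambda$ for some $x$, then equality in (1) is attained at every value of $\mathcal E_{0\text{-}1}$ in $[0,1]$, with both minimizability gaps zero. This applies to $\mathcal H_{lin}$ with $\Lambda=B$.*

The equality case at $t_0$ contradicts the bound of Mao et al. (2023b). The distributional condition in Claim 2.1 does not remove the obstruction either.

**Proposition 3.1** (Proof in Appendix A.3). *Claim 2.1 is false for every $K\ge3$, $n\ge1$ and $W,B>0$, even if all labels have positive probability.*

The proof of Claim 2.1 relies on Lemma E.5 of Zheng et al., which asserts that their condition places the unconstrained optimum inside the box. The correct criterion is the ratio condition $\max_yp_y\le e^{2\Lambda}\min_yp_y$. Under it the constraint has no effect, and the square-root bound reduces to the one for unbounded scores.

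### 3.2 Other Surrogate Losses

A *comp-sum loss* has the form $\ell(h,y)=\Phi(q_y(h))$ and need not be convex in $h$. The family includes the sum-exponential loss, generalized cross-entropy and mean absolute error. All of these have the same dead zone.

**Theorem 3.2** (Comp-sum losses, proof in Appendix B.1). *If $\Phi:(0,1)\to\mathbb R$ is convex and differentiable with $\Phi'<0$, then $t_\ell(Q_\Lambda)=t_0$.*

The obstruction also extends beyond softmax. We call a loss

- *shift-invariant* if adding a constant to all scores leaves it unchanged;
- *symmetric* if permuting the scores and the labels together leaves it unchanged;
- *order-preserving* if $h_i>h_j$ implies $\ell(h,i)<\ell(h,j)$.

**Theorem 3.3** (Convex losses, proof in Appendix B.2). *Let $K\ge3$, and let $\ell$ be shift-invariant with each $\ell(\cdot,y):\mathbb R^K\to\mathbb R$ convex.*

*(a) Suppose that $\ell$ is symmetric. Put $\varphi(u)=\ell(u(e_1+e_2),1)$, and let $-\gamma$ be the left derivative of $\varphi$ at $2\Lambda$. If $\ell(\cdot,1)$ is $L$-Lipschitz in $\|\cdot\|_\infty$ near $T$, with $L>0$, then $t_\ell(Q_\Lambda)\ge\gamma/L$. Moreover, $t_\ell(Q_\Lambda)>0$ for all sufficiently small $\Lambda$.*

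*(b) Suppose that $\ell$ is differentiable. If it is calibrated on $Q_\Lambda$, then*
$$\min_{h\in Q_\Lambda}C_\ell(h,p)=\inf_{h\in\mathbb R^K}C_\ell(h,p)\quad\text{whenever the largest entry of $p$ is repeated.}\tag{2}$$
*Conversely, (2) implies calibration on $Q_\Lambda$ if $\ell$ is also symmetric, order-preserving and Bayes-consistent.*

By (a), a loss with strictly decreasing $\varphi$ fails on every box. The pairwise logistic loss $\sum_{j\ne y}\log(1+e^{h_j-h_y})$ is an example.

By (b), a smooth loss of this kind can be calibrated only if the box has no effect on the Bayes decision boundary. For instance, let $\Pi$ subtract the mean of a vector. The loss $\|\Pi(h-e_y)\|_2^2$ has its conditional risk minimized at the shifts of $p$, so it is calibrated exactly when $\Lambda\ge1/4$.

### 3.3 Other Constraints

Recall that $g$ is an *outward normal* of $S$ at $h$ if $\langle g,h'-h\rangle\le0$ for all $h'\in S$. Following the block-norm classes of Lei et al. (2019), let $\mathcal H_r$ consist of the linear hypotheses with
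$$\big\|(\|w_y\|_2)_{y}\big\|_r\le W,\qquad\|b\|_r\le B.$$
Then $\mathcal H_\infty=\mathcal H_{lin}$, while $\mathcal H_2$ has a Frobenius constraint on the weights.

**Theorem 3.4** (Calibrated score sets, proof in Appendix B.3). *Let $K\ge3$.*

*(a) Let $S$ be compact, convex and permutation-invariant. The logistic loss is calibrated on $S$ if and only if, at every $h\in S$, every outward normal with zero coordinate sum is constant on $\arg\max_yh_y$. For an $\ell_r$ ball with $1\le r\le\infty$, this holds if and only if $1<r<\infty$.*

*(b) For $2\le r<\infty$, let $c_r$ be the least constant such that $\mathcal E_{0\text{-}1}(h)^2\le c_r\mathcal E_{\log}(h)$ on $\mathcal H_r$ for all distributions. With $t_0$ evaluated at $\Lambda=B$,*
$$\frac{t_0^2}{2B\log K}\,r\ \le\ c_r\ \le\ 2+\frac{4r}B.$$

Thus a square-root bound holds for every finite $r\ge2$, and its best constant diverges as $c_r=\Theta(r)$ when the class approaches $\mathcal H_{lin}$.

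## 4. Implications for Logistic Regression

### 4.1 A Sharp Threshold for the Sample Complexity

Let $h_m$ and $h_\infty$ be any minimizers over $\mathcal H_{lin}$ of the empirical logistic risk on $m$ i.i.d. samples and of the population logistic risk. Write $M=M_{\log,\mathcal H_{lin}}$. Let $A=R^*_{\log,\mathcal H_{lin}}-R^*_{\log,\mathcal H_{all}}$ be the approximation error, where $\mathcal H_{all}$ contains all measurable hypotheses.

Zheng et al. assume $A\le\nu$ in order to obtain $M\le\nu$. These two assumptions turn out to have different thresholds.

**Theorem 4.1** (Accuracy threshold, proof in Appendix C). *Fix $K\ge3$, $W,B,\nu>0$ and $\epsilon,\delta\in(0,1)$. Consider either of the following cases:*

1. *$\mathcal P$ is the set of distributions with $M\le\nu$, and $\Psi=J_B$.*
2. *$\mathcal P$ is the set of distributions with $A\le\nu$, and $\Psi=\psi$.*

*(a) If $\Psi(\epsilon)>\nu$, there is a constant $c$ such that, for all $n$, all $m\ge cn$ and all distributions in $\mathcal P$, with probability at least $1-\delta$,*
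$$R_{0\text{-}1}(h_m)\le R_{0\text{-}1}(h_\infty)+\epsilon.$$

*(b) If $\Psi(\epsilon)<\nu$, there are constants $n_0$ and $m_0$ with the following property. For every $n\ge n_0$ and every $m_1\ge m_0$, there is a distribution in $\mathcal P$ such that, for each $m\in[m_0,m_1]$, with probability at least $1-\delta$,*
$$R_{0\text{-}1}(h_m)>R_{0\text{-}1}(h_\infty)+\epsilon.$$
*In case 1 one can take $n_0=2$.*

Since $\psi(\epsilon)>\epsilon^2/2$, part (a) recovers the conclusion of Zheng et al. (2023, Theorem 3.4) without Claim 2.1. Their floor $\sqrt{2\nu}$ can be lowered to $\psi^{-1}(\nu)=\sqrt{2\nu}\,(1-O(\nu))$, and no further.

In case 1, every $\epsilon\le t_0$ falls under (b), however small $\nu>0$ is. The construction does not rely on tie-breaking.

### 4.2 The Size of the Dead Zone

Table 1 evaluates $t_0$. To make it at most $\epsilon$, one needs $\Lambda\ge\frac12\log\frac{(K-2)(1-\epsilon)}{2\epsilon}$.

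*Table 1. The dead zone $t_0$.*

| | $K=10$ | $K=100$ | $K=1000$ |
|---|---|---|---|
| $\Lambda=1$ | 0.351 | 0.869 | 0.985 |
| $\Lambda=3$ | 0.010 | 0.108 | 0.553 |
| $\Lambda=5$ | 0.0002 | 0.002 | 0.022 |

Additional capacity does not help. Corollary 3.1 also covers the class of all measurable maps into $Q_\Lambda$, which models an arbitrarily expressive network whose logits are clipped coordinatewise. Clipping the Euclidean norm of the logits instead preserves calibration, by Theorem 3.4.

## 5. Related Work

### 5.1 $\mathcal H$-consistency

Calibration over unrestricted scores was developed by Zhang (2004), Bartlett et al. (2006), Tewari and Bartlett (2007), and Ávila Pires and Szepesvári (2016). Long and Servedio (2013) studied consistency relative to a class. The passage from conditional regrets to risk bounds in Corollary 3.1 is due to Awasthi et al. (2022a) and Zheng et al. (2023).

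Awasthi et al. (2022b) proved negative results for certain max and sum losses. Our negative results apply to losses that do have bounds when the scores are unrestricted (Mao et al., 2023a), and those bounds are unaffected. The closest works are Zheng et al. (2023) and Mao et al. (2023b), whose logistic bounds for bounded multiclass hypotheses are replaced by Corollary 3.1.

### 5.2 Bounded Scores

Wang et al. (2017) observed that normalized weights and features put a floor under the softmax loss. Wei et al. (2023) clip logits to resist label noise. In regression, $\ell_\infty$-type penalties are known to tie coefficients together (Bondell and Reich, 2008). The same geometry underlies the dead zone, and our results give its exact cost in classification.

### 5.3 Misspecified Linear Classifiers

Long and Servedio (2010), Ben-David et al. (2012) and Ji et al. (2022) show that population minimizers of convex surrogates can classify poorly. We borrow from this literature the idea of steering a convex objective with points at different scales. Theorem 4.1 concerns a different comparison: the population minimizer is nearly Bayes-optimal, and the empirical minimizer fails to approach it.

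## 6. Conclusion

We determined the optimal $\mathcal H$-consistency bound for multiclass logistic regression with per-class norm constraints. It contains an additive term that persists across the standard comp-sum losses and disappears under a Frobenius constraint. We also found the accuracy threshold for the $O(n)$ sample complexity.

The additive term decays exponentially in the score range, so it matters mainly when $e^{2\Lambda}$ is not large relative to $K$. Theorem 4.1(b) is a worst-case statement whose distribution depends on $m_1$, and we do not treat the boundary case $\Psi(\epsilon)=\nu$. Our results do not concern the naïve Bayes analysis of Zheng et al.

## A. Proofs of Section 3.1

We use two elementary facts throughout the appendices.

First, $h$ minimizes a convex function on $Q_\Lambda$ if and only if it has a subgradient $g$ with $g_j\le0$ wherever $h_j>-\Lambda$ and $g_j\ge0$ wherever $h_j<\Lambda$.

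Second, for a symmetric loss, exchanging $h_i$ and $h_j$ changes the conditional risk by
$$(p_i-p_j)\big(\ell(h,j)-\ell(h,i)\big).\tag{3}$$
If the loss is also order-preserving, then every minimizer over a permutation-invariant set has $h_i\ge h_j$ whenever $p_i>p_j$.

### A.1 Proof of Theorem 3.1

Write $C=C_{\log}$ and define
$$F(t,u)=\frac{1-t}2\log u+\log\frac{2+a}{1+a+u}.$$
We show that $\mathcal J_{\log,Q_\Lambda}(t)=\max_{\theta\le u\le1}F(t,u)$ and then evaluate the maximum.

**Upper bound.** Take $p=p^t$, $h=T$ and $\hat y=2$. Parametrize the box by $v_j=e^{h_j-\Lambda}\in[\theta,1]$, so that
$$C=\log\sum_jv_j-\sum_jp_j\log v_j.$$
For $p^t$, none of the following operations increases $C$: lowering $v_3,\dots,v_K$ to $\theta$, ordering the first two coordinates so that $v_1\ge v_2$, and dividing both by $v_1$. Hence some minimizer has the form $(1,u,\theta,\dots,\theta)$. The regret of $T$ is therefore $\max_uF(t,u)$.

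**Lower bound.** For $u\in[\theta,1]$ we have
$$\sqrt u\le\frac{1+u}2\le\frac{1+a+u}{2+a}.\tag{4}$$
So $F(0,u)\le0$, which settles $t=0$. For $t>0$, relabel so that $p_1=\max_yp_y$, $p_1-p_2=t$ and $h_2=\max_yh_y$. We make three changes to $h$ that stay in the box and do not increase $C$.

1. Exchange $h_1$ with the largest of the $h_j$, $j\ne2$. By (3), $C$ does not increase.
2. Replace $h_1$ and $h_2$ by their average. The log-sum-exp term does not increase, by convexity, and the linear term changes by $-t(h_2-h_1)/2\le0$. Both scores are now maximal.
3. Shift all scores upward until $h_1=h_2=\Lambda$.

We may thus assume $v_1=v_2=1$. Given $u\in[\theta,1]$, define a competitor in the box by
$$v'_1=1,\qquad v'_2=u,\qquad v'_j=\theta+\sqrt u\,(v_j-\theta)\quad(j\ge3).$$
Since $v'_j\ge\sqrt u\,v_j$ for $j\ge3$,
$$\sum_jp_j\log\frac{v'_j}{v_j}\ge\Big(p_2+\frac12\sum_{j\ge3}p_j\Big)\log u=\frac{1-t}2\log u.$$
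With $E=\sum_{j\ge3}(v_j-\theta)\ge0$, inequality (4) gives
$$\frac{\sum_jv'_j}{\sum_jv_j}=\frac{1+a+u+\sqrt u\,E}{2+a+E}\le\frac{1+a+u}{2+a}.$$
Together these show that the competitor lowers $C$ by at least $F(t,u)$.

**Evaluation.** The function $F$ is concave in $\log u$. Its maximizer is $u=(1+a)\frac{1-t}{1+t}$, clipped to $[\theta,1]$. The unclipped value is at least $1$ exactly when $t\le t_0$, and at most $\theta$ exactly when $t\ge t_1$. Substituting, and using $1+t_0=\frac{2(1+a)}{2+a}$ and $1-t_0=\frac2{2+a}$, gives the three formulas.

As a maximum of affine functions of $t$ with slopes in $[0,\Lambda]$, $J_\Lambda$ is continuous, convex and nondecreasing. Increasing $\Lambda$ enlarges the range of $u$ and does not increase $a$. Since $F$ is nonincreasing in $a$, $J_\Lambda$ is nondecreasing in $\Lambda$. ∎

### A.2 Proof of Corollary 3.1

Let $t(x)$ be the conditional zero-one regret of $h$. Its conditional logistic regret is at least $J_{\Lambda(x)}(t(x))\ge J_\Lambda(t(x))$. Taking expectations and applying Jensen's inequality gives (1).

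On $[t_0,t_1]$, Pinsker's inequality gives $J_\Lambda(t)\ge(t-t_0)^2/2$. On $[t_1,1]$ we have $J_\Lambda(t)=J_\Lambda(t_1)+\Lambda(t-t_1)$. Hence $t\le t_0+\sqrt{2J_\Lambda(t)}+J_\Lambda(t)/\Lambda$ for all $t$, which gives the second bound.

For equality, put all the mass on an input with $\Lambda(x)=\Lambda$, so that both gaps vanish, and take $h(x)=T$. Use the label law $p^t$, with its first two entries exchanged if the tie-breaking rule selects label 1. ∎

### A.3 Proof of Proposition 3.1

Put all the mass on $x=0$, where $\Lambda=B$, and take $h(0)=T$. By symmetry we may assume that the tie is resolved in favor of label 2. For small $t>0$, let
$$p=q(T)+t\Big(e_1-\frac1{K-2}\sum_{j\ge3}e_j\Big).$$
All entries of $p$ are positive. The gradient $q(T)-p$ is nonpositive in the first two coordinates and positive in the others. So $\mathcal E_{\log}(h)=0$, whereas $\mathcal E_{0\text{-}1}(h)=t$. As $t\to0$,
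$$\max_yp_y-\min_yp_y\to\frac{1-\theta}{2+a}<\frac{1-\theta}{1+a+\theta}=\kappa.$$
The hypotheses of Claim 2.1 therefore hold for small $t$, and its conclusion fails. ∎

## B. Proofs of Sections 3.2 and 3.3

### B.1 Proof of Theorem 3.2

**Lower bound.** Let $p=p^{t_0}$, so that $p_1\ge p_2=s$. For every $v\in[\theta,1]^K$,
$$\sum_yv_y(p_y-s)\le(1-2s)-as=0.$$
Thus $\langle p,q(h)\rangle\le s$ on the box. By Jensen's inequality,
$$C_\ell(h,p)\ge\Phi(\langle p,q(h)\rangle)\ge\Phi(s)=C_\ell(T,p).$$
So $T$ is a minimizer, and $t_\ell(Q_\Lambda)\ge t_0$.

**Upper bound.** Let $h$ be a minimizer for some $p$, with $h_2$ maximal and $p_1=\max_yp_y>p_2$. By (3), $h_1=h_2$. After a shift, $v_1=v_2=1$.

Put $g_y=-p_y\Phi'(q_y)\ge0$ and $c=\sum_yg_yq_y$. Then $\partial C_\ell/\partial h_j=q_j(c-g_j)$, so optimality gives $g_j\ge c$ whenever $v_j>\theta$. Each remaining index has $v_j(g_j-c)\ge-\theta c$. Therefore
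$$0=\sum_yv_y(g_y-c)\ge g_1+g_2-(2+a)c\ge g_1-(1+a)g_2.$$
Since $q_1=q_2$, this says that $p_1\le(1+a)p_2$. Hence $p_1-p_2\le t_0(p_1+p_2)\le t_0$. ∎

### B.2 Proof of Theorem 3.3

**Lemma B.1** (Mangasarian, 1988). *A differentiable convex function $f$ on $\mathbb R^d$ has the same gradient at all its minimizers over a convex set.*

*Proof.* Let $h,h'$ be minimizers and $g=\nabla f(h)$. Then $0\le\langle g,h'-h\rangle\le f(h')-f(h)=0$. So $g$ is also a subgradient at $h'$. ∎

We now prove the theorem.

**Part (a).** For the first assertion we may assume $\gamma>0$. Up to a shift, $T=2\Lambda(e_1+e_2)$. Since $-\gamma\in\partial\varphi(2\Lambda)$, the chain rule for subdifferentials gives a subgradient $g$ of $\ell(\cdot,1)$ at $T$ with $g_1+g_2=-\gamma$.

Shift invariance gives $\sum_jg_j=0$. Averaging over permutations of $\{3,\dots,K\}$, we may take $g_j=\gamma/(K-2)$ for $j\ge3$. The Lipschitz condition gives $\|g\|_1\le L$, so $t=\gamma/L\le1$.

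By symmetry, exchanging $g_1$ and $g_2$ gives a subgradient of $\ell(\cdot,2)$ at $T$. Hence $C_\ell(\cdot,p^t)$ has a subgradient at $T$ whose first two entries are
$$-\frac\gamma2\pm\frac t2(g_1-g_2)\le0$$
and whose other entries are positive. So $T$ is a minimizer and $t_\ell(Q_\Lambda)\ge\gamma/L$.

For the second assertion, suppose first that the right derivative of $\varphi$ at $0$ is negative. Then $\gamma>0$ for all small $\Lambda$. Otherwise $\varphi$ is nondecreasing on $[0,\infty)$. By averaging over permutations, $C_\ell(\cdot,p^0)$ has a minimizer on the box that is a shift of $u(e_1+e_2)$ with $|u|\le2\Lambda$, and its value is $\varphi(u)$. We may therefore take $u\le0$. Label 3 is then a top label, so $t_\ell(Q_\Lambda)\ge1/2$ for every $\Lambda$.

**Part (b), necessity.** Suppose that (2) fails for some $p$ with $p_1=p_2=\max_yp_y$. The common gradient at the minimizers on the box is then nonzero, and its entries sum to zero. So some entry $j$ is negative.

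Choose $i\in\{1,2\}\setminus\{j\}$ and put $\tilde p_\eta=(1-\eta)p+\eta e_i$. Let $h^\eta$ minimize $C_\ell(\cdot,\tilde p_\eta)$ on the box. Along a sequence $\eta\downarrow0$, the points $h^\eta$ converge to a minimizer for $p$. Differentiable convex functions have continuous gradients, so eventually $\partial_jC_\ell(h^\eta,\tilde p_\eta)<0$. This forces $h^\eta_j=\Lambda$. Thus $j$ is a top label, although $i$ is the unique most likely label.

**Part (b), sufficiency.** Let $h$ minimize $C_\ell(\cdot,p)$ on the box, shifted so that its largest score is $\Lambda$. Put $I=\arg\max_yh_y$, and suppose that $I$ contains a suboptimal label. By (3), every label in $I$ is at least as likely as every label outside $I$. So $|I|\ge2$, and the average $\bar p$ of $p$ over the permutations of $I$ has a repeated largest entry.

These permutations fix $h$, so $h$ also minimizes $C_\ell(\cdot,\bar p)$ on the box. By (2), $\nabla C_\ell(h,\bar p)=0$. This gradient is the average of $g=\nabla C_\ell(h,p)$ over the same permutations. Hence $g$ vanishes outside $I$ and sums to zero on $I$. Optimality gives $g\le0$ on $I$, so $g=0$.

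Thus $h$ is an unconstrained minimizer with a suboptimal top label. Raising that label's score by an arbitrarily small amount contradicts Bayes consistency. ∎

### B.3 Proof of Theorem 3.4

**Part (a).** A point $h$ minimizes $C_{\log}(\cdot,p)$ on $S$ if and only if $g=p-q(h)$ is an outward normal at $h$. This vector has zero sum.

Suppose that such a minimizer has a suboptimal top label. By (3), a most likely label is also a top label. The two labels have equal softmax probabilities, so $g$ differs on them.

Conversely, suppose that a zero-sum normal $g$ at $h$ is not constant on the top labels. For small $\eta>0$, the vector $p=q(h)+\eta g$ lies in $\Delta_K$. Then $h$ is a minimizer for $p$ with a suboptimal top label.

For an $\ell_r$ ball with $1<r<\infty$, every normal at $h$ is a multiple of $(\operatorname{sign}(h_j)|h_j|^{r-1})_j$, which is constant on tied coordinates. For the remaining balls, of radius $\Lambda$, the vector $e_1-e_K$ is a normal at $T$ when $r=\infty$ and at $-\Lambda e_K$ when $r=1$. In both cases labels 1 and 2 are tied at the top.

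**Part (b), upper bound.** The score set of $\mathcal H_r$ at $x$ is the $\ell_r$ ball of radius $\Lambda=W\|x\|_2+B\ge B$. Let $h_2$ be maximal and $p_1-p_2=t>0$. As in Appendix A.1, averaging lets us assume $h_1=h_2$. Put $d=e_1-e_2$. For $\lambda>0$,
$$C_{\log}(h+\lambda d,p)-C_{\log}(h,p)=-\lambda t+\log\big(1+2q_1(h)(\cosh\lambda-1)\big)\le-\lambda t+\lambda^2/2.$$

For $r\ge2$ we use the inequality $\frac12(\|u+v\|_r^2+\|u-v\|_r^2)\le\|u\|_r^2+(r-1)\|v\|_r^2$ (Ball et al., 1994). Since $\|h+\lambda d\|_r=\|h-\lambda d\|_r$, it gives
$$\|h+\lambda d\|_r\le\Lambda+\frac{(r-1)2^{2/r}\lambda^2}{2\Lambda}.$$
The gradient $q-p$ has $\ell_1$ norm at most 2 and $\ell_\infty$ norm at most 1. So $C_{\log}$ is $2^{1-1/r}$-Lipschitz in $\|\cdot\|_r$. Rescaling $h+\lambda d$ into the ball therefore costs at most $(r-1)2^{1/r}\lambda^2/\Lambda\le r\lambda^2/B$.

The regret of $h$ is thus at least
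$$\max_{\lambda>0}\Big[\lambda t-\Big(\frac12+\frac rB\Big)\lambda^2\Big]=\frac{t^2}{2+4r/B}.$$
Jensen's inequality gives the upper bound on $c_r$.

**Part (b), lower bound.** At $x=0$, the score set lies in $Q_B$ and contains $K^{-1/r}T$. Take the label law $p^{t_0}$, exchanging its first two entries if the tie-breaking rule requires it. Then $T$ is optimal on all of $Q_B$. Since $C_{\log}$ is 2-Lipschitz in $\|\cdot\|_\infty$, the logistic regret of $K^{-1/r}T$ is at most $2B(1-K^{-1/r})\le2B(\log K)/r$. Its zero-one regret is $t_0$. ∎

## C. Proofs of Section 4

### C.1 Proof of Theorem 4.1(a)

The estimation step follows Zheng et al. (2023, Proposition 3.2) and uses two standard results.

- For $L$-Lipschitz functions $f_i$ on Euclidean $\mathbb R^K$ and independent random signs $\sigma_i,\sigma_{ik}$, we have $\mathbb E\sup_h\sum_i\sigma_if_i(h(x_i))\le\sqrt2L\,\mathbb E\sup_h\sum_{i,k}\sigma_{ik}h_k(x_i)$ (Maurer, 2016, Corollary 4).
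- For a $[0,c]$-valued class with Rademacher complexity $\mathfrak R_m$, with probability at least $1-\delta$, every mean exceeds its empirical mean by at most $2\mathfrak R_m+c\sqrt{\log(1/\delta)/(2m)}$ (Mohri et al., 2018, Theorem 3.3).

Put $\rho=W\sqrt n+B$. The logistic loss is $\sqrt2$-Lipschitz and takes values in $[0,\log K+2\rho]$ on $\mathcal H_{lin}$. The first result gives $\mathfrak R_m\le2K\rho/\sqrt m$. Combine the second result with Hoeffding's inequality for $h_\infty$. With probability at least $1-\delta$,
$$R_{\log}(h_m)-R_{\log}(h_\infty)\le\omega:=\frac{4K\rho}{\sqrt m}+(\log K+2\rho)\sqrt{\frac{2\log(2/\delta)}m}.$$

In case 1, Corollary 3.1 gives $\Psi(\mathcal E_{0\text{-}1}(h_m))\le\omega+\nu$. In case 2 the same inequality follows by letting $\Lambda\to\infty$ in Theorem 3.1 and applying Jensen's inequality.

For $m\ge cn$ with $c$ large, $\omega+\nu<\Psi(\epsilon)$, and hence $\mathcal E_{0\text{-}1}(h_m)<\epsilon$. The claim follows because $R_{0\text{-}1}(h_\infty)$ is at least the Bayes error. ∎

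### C.2 Proof of Theorem 4.1(b)

The construction has three scales. Rare points determine the population minimizer. They are absent from the sample, where decoy points reverse the decision on the bulk.

**The distribution.** Choose $t\in(\epsilon,1)$ with $\Psi(t)<\nu$, and $\mu\in(0,1/4)$ with $t(1-3\mu)>\epsilon$. We place the data near a point $x_0$ and evaluate $a$, $s$ and $T$ at $\Lambda=W\|x_0\|_2+B$.

- In case 1, take $n_0=2$ and $x_0=0$.
- In case 2, take $x_0=(0,0,1,\dots,1)\in\mathbb R^{n_0}$, with $n_0\ge3$ so large that $\psi(t)+\log(1+a/2)<\nu$.

It suffices to treat $n=n_0$, since further coordinates can be set to zero.

For $0<\xi<\mu$, define $\mathcal D_\xi$ as follows. Draw a *side* $i\in\{1,2\}$ uniformly and, independently, a *type* from the table. Set $x=x_0+z$. The label lies in $\{1,2\}$ and equals the favored label with probability $(1+t)/2$.

| Type | Probability | $z$ | Favored label |
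|---|---|---|---|
| bulk | $1-\mu-\xi$ | $\mu\xi^3e_i$ | $i$ |
| decoy | $\mu$ | $\xi^3e_i$ | $3-i$ |
| rare | $\xi$ | $\xi e_i$ | $i$ |

Since $z\perp x_0$, some hypothesis in $\mathcal H_{lin}$ equals $T$ on the whole support. Its logistic risk is $\log(2+a)$, while the conditional entropy of the label is $\log2-\psi(t)$. Hence $A\le\psi(t)+\log(1+a/2)$.

The score sets on the support lie in $Q_{\Lambda+W\xi}$. By Theorem 3.1 and the 2-Lipschitz property of $C_{\log}$, we get $M\le J_\Lambda(t)+2W\xi$. In both cases, therefore, $\mathcal D_\xi\in\mathcal P$ for small $\xi$.

The next lemma describes both the population and the empirical minimizers.

**Lemma C.1.** *Let $P_k$ be distributions of $(x_0+z,Y)$ with $z\in\operatorname{span}(e_1,e_2)$. Suppose that $\|z\|_2\to0$ uniformly on their supports and that their label marginals tend to $p^0$. Suppose also that $\zeta_k>0$ satisfies*
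$$\mathbb E_k\|z\|_2=O(\zeta_k),\qquad\zeta_k^{-1}\,\mathbb E_k\big[(\mathbf 1\{Y=y\}-s)z\big]\to u_y\ne0\quad(y=1,2).$$
*Take any minimizers of the logistic risks over $\mathcal H_{lin}$. For large $k$ they predict only labels 1 and 2 on the support, and for $y=1,2$,*
$$h_y(x_0+z)=B+W\,\frac{\alpha_y\|x_0\|_2^2+\langle\beta_y,z\rangle}{\sqrt{\alpha_y^2\|x_0\|_2^2+\|\beta_y\|_2^2}}.\tag{5}$$
*Here $\alpha_y=\mathbb E_k[\mathbf 1\{Y=y\}-q_y(h(x))]$ and $\beta_y=\mathbb E_k[(\mathbf 1\{Y=y\}-q_y(h(x)))z]$. They satisfy $\alpha_y\to\alpha:=\frac12-s>0$ and $\beta_y/\zeta_k\to u_y$.*

*Proof.* Since $K\ge3$, the gradient $q(T)-p^0$ is strictly negative in its first two coordinates and strictly positive in the others. So $T$ is the unique minimizer of $C_{\log}(\cdot,p^0)$ on $Q_\Lambda$.

The risk under $P_k$ differs from $C_{\log}(h(x_0),p^0)$ by $o(1)$, uniformly over $\mathcal H_{lin}$. Hence the minimizers satisfy $h(x)\to T$ uniformly on the supports. This proves the claim about predicted labels and the limits of $\alpha_y$ and $\beta_y$.

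The negative gradients of the risk in $b_y$ and $w_y$ are $\alpha_y$ and $g_y=\alpha_yx_0+\beta_y$. For large $k$ we have $\alpha_y>0$ and $g_y\ne0$. Optimality then forces $b_y=B$ and $w_y=Wg_y/\|g_y\|_2$, which is (5). ∎

Put
$$v_1=\tfrac12\big(\tfrac{1+t}2-s\big)e_1+\tfrac12\big(\tfrac{1-t}2-s\big)e_2,$$
and let $v_2$ be $v_1$ with its first two coordinates exchanged. Then $v_1-v_2=\frac t2(e_1-e_2)$.

**The population minimizer.** As $\xi\to0$, Lemma C.1 applies to $\mathcal D_\xi$ with $\zeta=\xi^2$ and $u_y=v_y$.

The distribution is invariant under exchanging the first two labels and the first two coordinates together. By Lemma B.1, the gradient at a minimizer has the same symmetry. So $\alpha_1=\alpha_2$ and $\|\beta_1\|_2=\|\beta_2\|_2$. By (5), $h_1-h_2$ has the sign of $\langle\beta_1-\beta_2,z\rangle$. Hence, for all small $\xi$, every population minimizer predicts label $i$ on side $i$.

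**The empirical minimizer.** Call a sample *$\eta$-typical* if it contains no rare point and the frequency of each of the twelve (type, side, label) cells is within $\eta$ of its probability.

We claim that there are $\eta,\xi_0>0$ with the following property. For $\xi\le\xi_0$ and every $\eta$-typical sample, every empirical minimizer predicts $3-i$ at the bulk and decoy points of side $i$.

If not, there is a sequence of counterexamples with $\eta,\xi\to0$. Lemma C.1 applies to their empirical distributions with $\zeta=\xi^3$ and
$$u_y=\mu v_{3-y}+\mu(1-\mu)v_y.$$
These vectors have equal norms and satisfy $u_1-u_2=-\frac{\mu^2t}2(e_1-e_2)$. In particular, they are nonzero. At a bulk or decoy point, $\|z\|_2\in\{\mu\zeta,\zeta\}$.

If $x_0=0$, formula (5) gives
$$h_1-h_2=\frac W{\|u_1\|_2}\langle u_1-u_2,z\rangle+o(\zeta).$$

If $x_0\ne0$, put $c_y=\beta_y/\alpha_y=\zeta(u_y/\alpha+o(1))$. Expanding (5) gives
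$$h_y=\Lambda+\frac W{\|x_0\|_2}\Big(\langle c_y,z\rangle-\tfrac12\|c_y\|_2^2\Big)+O(\zeta^4).$$
Since $\|u_1\|_2=\|u_2\|_2$, it follows that
$$h_1-h_2=\frac{W\zeta}{\alpha\|x_0\|_2}\langle u_1-u_2,z\rangle+o(\zeta^2).$$

In both cases the leading term dominates. It is negative on side 1 and positive on side 2. This contradicts the choice of the sequence and proves the claim.

**Conclusion.** On an $\eta$-typical sample, the conditional error of $h_m$ exceeds that of $h_\infty$ by $t$ on the bulk and falls below it by $t$ on the decoys. On the rare points $h_\infty$ is Bayes-optimal. Therefore
$$R_{0\text{-}1}(h_m)-R_{0\text{-}1}(h_\infty)\ge t(1-2\mu-\xi)>\epsilon.$$
By Hoeffding's inequality and a union bound, the sample is $\eta$-typical with probability at least $1-m\xi-24e^{-2m\eta^2}$. Choose $m_0$ with $24e^{-2m_0\eta^2}\le\delta/2$. Given $m_1$, choose $\xi\le\delta/(2m_1)$ small enough for all the preceding steps. Then $\mathcal D_\xi$ has the required property for every $m\in[m_0,m_1]$. ∎
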